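# Exact Integer Solutions for Multi-Trip Route Planning with Square-Root Tour Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single capacitated vehicle makes repeated trips to bring individuals to a facility, and a trip with $n$ individuals takes time proportional to $\sqrt n$. Earlier work on this model treats the continuous relaxation under linear satisfaction and gives a heuristic for the integer problem. We prove that every optimal integer solution loads the fraction $\sqrt3/2$ of those still waiting, rounded up or down and truncated at capacity. The lower bound holds for every concave satisfaction function, and the upper bound for every convex one. For linear satisfaction, we obtain an exact algorithm with logarithmically many operations and correct the earlier solution of the relaxation.

***Keywords:*** Ambulance Bus Routing, Batching, Nonlinear Integer Optimization

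## 1 Introduction

In evacuation and casualty transport, an individual is served only when the vehicle has returned to the facility. Collecting many individuals on one route saves travel time, but it delays everyone on board. The dispatcher must therefore decide how many to take now and how many to leave for later routes.

Çavdar et al. (2024) formulate this decision as the Ambulance Bus Routing Problem (ABRP). Replacing route durations by a square-root estimate gives the Approximate ABRP (AABRP), a nonconvex integer knapsack problem. Their main result describes the solution of its continuous relaxation when satisfaction decreases linearly in time. From it they derive the golden ratio (GR) heuristic, which loads 86.7% of those waiting, subject to capacity. They evaluate the heuristic numerically and leave nonlinear satisfaction as an open direction.

We characterize optimal solutions of the integer problem itself, for every population size $N$, capacity $C$, and limit on the number of routes. Under linear satisfaction, each optimal load is one of two explicit consecutive integers. Each half of this statement extends to a class of nonlinear functions. Under concave satisfaction a load is never below the smaller integer, and under convex satisfaction it is never above the larger.

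Several consequences follow in the linear case. The AABRP can be solved exactly in $O(1+\log\min\{N,C\})$ operations, and its integrality gap is less than 1 on every instance. The limiting load fraction is $\sqrt3/2=0.866025\ldots$, rather than the reported $0.867040$. Finally, rounding this fraction is asymptotically optimal for the original ABRP with random locations.

Section 2 discusses related work, and Section 3 states the model. Section 4 contains our results, Section 5 illustrates them, and Section 6 concludes. Proofs appear in the appendices.

## 2 Literature Review

Two lines of research bear on our results.

*Routing with Tour Length Estimates:* The square-root estimate for the Traveling Salesman Problem (TSP) is due to Beardwood et al. (1959). Stroh et al. (2022) use such estimates to design same-day delivery systems, and Erazo and Toriello (2024) minimize makespan under subadditive dispatch times. Blanchard et al. (2022) estimate total waiting time for random customers whose service ends when they are visited.

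The closest work is Çavdar et al. (2024), and we know of no later improvement to it. The model, the ordering of loads under linear satisfaction, and the policy of running full routes before switching to fixed fractions are all theirs.

*Batch Scheduling and Rounding:* The linear AABRP batches identical jobs to minimize total completion time. When a batch takes a setup time plus a time proportional to its size, Santos and Magazine (1985) solve the relaxation. For the same model, Shallcross (1992) gives a polynomial algorithm, and Mosheiov et al. (2005) give an optimal rounding procedure. Hochbaum and Shanthikumar (1990) establish proximity between integer and continuous optima for separable convex objectives.

These results do not cover the AABRP, whose durations are strictly concave and whose objective is neither separable nor convex. We use an exchange argument instead. Its passage from linear to nonlinear satisfaction uses the classical summation by parts behind majorization inequalities (Marshall et al., 2011).

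## 3 Problem Description

In the ABRP, $N$ individuals are numbered in the order of their requests. A vehicle of capacity $C\in\{1,2,\dots,\infty\}$ serves consecutive blocks of them on successive routes from the facility. An individual who reaches the facility at time $t$ has satisfaction $S(t)$. We assume that $S:[0,\infty)\to\mathbb R$ is strictly decreasing.

The AABRP assigns duration $\kappa\sqrt n$ to a route with $n$ individuals. Here $\kappa=\beta\sqrt A$, where $A$ is the area of the region and $\beta$ is the constant of Beardwood et al. (1959). At most $k$ routes are allowed, and $N\le kC$. We write $k=\infty$ when any finite number is allowed, with the convention $\infty-1=\infty$. For loads $n_1,n_2,\dots$, define
$$T_i=\sum_{l\le i}\sqrt{n_l},\qquad R_i=\sum_{l\ge i}n_l .$$
Thus $R_i$ individuals are waiting when route $i$ starts. The AABRP is
$$\textbf{[P1]}\qquad \max\ \sum_{i=1}^k n_iS(\kappa T_i)\quad\text{s.t.}\quad \sum_{i=1}^k n_i=N,\quad 0\le n_i\le C,\quad n_i\in\mathbb Z .$$
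Empty routes do not affect the objective, and we always place them last.

For $S(t)=a-bt$ with $b>0$, the objective equals $aN-b\kappa f(n)$, and [P1] is equivalent to
$$\textbf{[P2]}\qquad \min\ f(n)=\sum_i n_iT_i=\sum_iR_i\sqrt{n_i}$$
under the same constraints. We denote the optimal value of [P2] by $F$ and put $M=\min\{N,C\}$.

## 4 Optimal Loads Under TSP Tour Length Estimation

The load fractions depend only on the number of routes still available. Define
$$\eta_1=1,\qquad \eta_k=\frac12+\frac{\sqrt{1+4\eta_{k-1}^2}}{2+4\eta_{k-1}}\quad(k\ge2),\qquad \eta_\infty=\frac{\sqrt3}{2}. \tag{1}$$
Let $p(y)=\sqrt y+1/(2\sqrt y)$ and $\lambda_k=p(\eta_k)$. The function $p$ decreases on $(0,1/2]$ and increases on $[1/2,\infty)$.

**Lemma 1.** *The sequences $\eta_k$ and $\lambda_k$ decrease strictly to $\eta_\infty$ and $\lambda_\infty$, and $22/15<\lambda_\infty<\lambda_1=3/2$. For $2\le k\le\infty$,*
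$$\lambda_{k-1}=\frac1{2\sqrt{\eta_k(1-\eta_k)}}, \tag{2}$$
$$\sqrt y+\lambda_{k-1}\sqrt{1-y}\ \begin{cases}\ge\lambda_k,&0\le y\le\eta_k,\\ \le\lambda_k,&\eta_k\le y\le1.\end{cases} \tag{3}$$

Appendix A gives the proof.

### 4.1 Concave and Convex Satisfaction

**Proposition 1 (main result).** *Consider any optimal solution of [P1] and any route $i$, and let $\theta_i=\eta_{k-i+1}$.*

*(a) If $S$ is concave, then $n_i\ge\min\{C,\lfloor\theta_iR_i\rfloor\}$.*

*(b) If $S$ is convex, then $n_i\le\min\{C,\lceil\theta_iR_i\rceil\}$.*

*In particular, if $S$ is linear and the number of routes is unrestricted, then*
$$n_i\in\Big\{\min\big\{C,\lfloor\tfrac{\sqrt3}2R_i\rfloor\big\},\ \min\big\{C,\lceil\tfrac{\sqrt3}2R_i\rceil\big\}\Big\}.$$

Appendix B gives the proof. If a load violates its bound, we find the first later route whose load lies on the other side of a shifted target. We then move one individual between the two routes. Shifting the number waiting by $3/4$ absorbs the error between derivatives and unit differences, even for the smallest loads.

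Part (a) covers accelerating deterioration, and part (b) covers functions such as exponential survival probabilities. Linear functions belong to both classes, so neither fraction can be improved.

The shape assumptions cannot be dropped. Take $N=8$ and $C=k=\infty$, so that the two bounds on $n_1$ are 6 and 7, and let $\kappa$ be large. For $S(t)=e^{-t}$, the earliest arrival dominates the objective, and $n_1=1$. For $S(t)=-e^t$, the latest arrival dominates, and $n_1=8$.

Part (a) determines all but logarithmically many routes.

**Proposition 2.** *Let $S$ be concave and $q=\max\{0,\lfloor N/C\rfloor-1\}$. In every optimal solution, the first $q$ routes are full, and at most $2+\log_2M$ nonempty routes follow them.*

Appendix C gives the proof.

### 4.2 Exact Solution for Linear Satisfaction

Proposition 1 leaves two choices per route. Different sequences of choices lead to nearly the same number waiting, so all of them fit in a narrow network.

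**Algorithm 1: Exact solution of [P2]**

*Input:* $N$, $C$, and $k$. *Output:* Optimal loads.

1. Assign $q$ full routes. Let $N'$ be the number still waiting, and let $k'=k-q$. If $k'\ge2+\log_2M$, set $k'=\infty$.
2. Let layer 1 consist of the node $N'$.
3. For $i=1,2,\dots$, while layer $i$ has a positive node, set $\theta=\eta_{k'-i+1}$. For each positive node $R$ in this layer and each positive
$$n\in\{\min\{C,\lfloor\theta R\rfloor\},\ \min\{C,\lceil\theta R\rceil\}\},$$
add an arc of length $R\sqrt n$ to node $R-n$ in layer $i+1$.
4. Return the number $q$ and the loads along a shortest path from $N'$ to a node labeled 0.

We count arithmetic operations, square roots, rounding, and comparisons of real numbers at unit cost.

**Proposition 3.** *Algorithm 1 solves [P2] exactly. Each layer has at most three nodes, and the algorithm uses $O(1+\log M)$ operations.*

Appendix D gives the proof. When $C=k=\infty$, Proposition 1(b) implies $R_{i+1}\ge\lfloor R_i/8\rfloor$. An optimal solution then has at least $\log_8N$ routes, so listing its loads already takes this order of time.

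### 4.3 Relaxation and Rounding

**Proposition 4.** *For finite $k$, the continuous relaxation of [P2] is solved by*
$$n_i=\min\{C,\eta_{k-i+1}R_i\},\qquad i=1,\dots,k. \tag{4}$$
*If $C=\infty$, this solution is unique and has value $\frac23\lambda_kN^{3/2}$.*

Appendix E gives the proof. Table 1 compares the first-route fractions with those of Çavdar et al. (2024).

**Table 1:** First-route fraction in the uncapacitated relaxation.

| $k$ | 2 | 3 | 4 | 5 | 6 | limit |
|---|---|---|---|---|---|---|
| $\eta_k$ | 0.872678 | 0.866352 | 0.866041 | 0.866026 | 0.866025 | $\sqrt3/2$ |
| Çavdar et al. | 0.872678 | 0.866352 | 0.866758 | 0.866977 | 0.867029 | 0.867040 |

The discrepancy comes from the order of the products in their Equation (26). For $k=4$, stationarity requires the quantity $(n_3+n_4)/n_2$, whereas that equation uses $n_4/n_3+n_4/n_2$. The fractions in their Propositions 5 and 7 therefore need correction for $k\ge4$. The first-route fraction also decreases in $k$, contrary to their Lemma 1.

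Rounding (4) upward gives a policy that requires no search:
$$n_i=\min\{C,\lceil\eta_{k-i+1}R_i\rceil\}. \tag{5}$$
Let $V$ be the optimal value of the relaxation. For $k=\infty$, let it be the limit of these values.

**Proposition 5.** *For all $N$, $C$, and $k$, the loads $n$ given by (5) satisfy $V\le F\le f(n)<V+1$. In contrast, for $C=k=\infty$, the excess cost of the GR heuristic in [P2] grows in proportion to $N^{3/2}$.*

Appendix F gives the proof. The proportionality constant is very small, which is consistent with the good performance reported for that heuristic.

Our last result concerns actual tour lengths.

**Proposition 6.** *Let the locations be independent and uniform on a compact planar set of area $A>0$, with a fixed facility and Euclidean travel times. Let $k=\infty$. Denote by $\mathrm{OPT}$ the least total arrival time in the ABRP. Denote by $\mathrm{ALG}$ the total arrival time under (5), with a shortest tour on each route. As $M\to\infty$, both $\mathrm{OPT}/(\kappa F)$ and $\mathrm{ALG}/(\kappa F)$ tend to 1 in probability.*

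Appendix G gives the proof.

## 5 Computational Examples

Algorithm 1 is small enough to run by hand. Table 2 shows the whole computation for $N=100$ and $C=k=\infty$.

**Table 2:** Algorithm 1 for $N=100$. Costs include all later routes.

| Waiting | Candidate loads | Costs | Best load |
|---|---|---|---|
| 1 | 1 | 1 | 1 |
| 2 | 1, 2 | 3, 2.828 | 2 |
| 13 | 11, 12 | 45.945, 46.033 | 11 |
| 14 | 12, 13 | 51.326, 51.478 | 12 |
| 100 | 86, 87 | 978.688, 978.682 | 87 |

The optimal loads are $(87,11,2)$. They agree with the solution that Çavdar et al. (2024) obtain from the solver BARON in 42 seconds. The GR heuristic returns $(87,12,1)$.

No threshold on the fractional part can replace the shortest path computation. For $N=4$, the target is $3.464$, and rounding down is optimal because $4\sqrt3+1<8$. For $N=19$, the target $16.454$ has a smaller fractional part. Yet rounding up is optimal, because $19\sqrt{17}+2\sqrt2<76+3\sqrt3$.

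## 6 Conclusions and Future Work

We have shown that optimal integer loads in the linear AABRP are roundings of an explicit fraction of those waiting. This gives an exact logarithmic algorithm for any capacity and route limit. The same fraction bounds the loads from below under concave satisfaction and from above under convex satisfaction.

For nonlinear satisfaction, our bounds are one-sided, and we do not give a logarithmic exact algorithm. The bit complexity of [P2] also remains open, since Algorithm 1 compares sums of square roots. A further question is whether Proposition 1 has an analogue when route durations include boarding times.

## References

Beardwood, J., J. H. Halton, and J. M. Hammersley (1959). The shortest path through many points. *Proceedings of the Cambridge Philosophical Society 55*, 299–327.

Blanchard, M., A. Jacquillat, and P. Jaillet (2022). Probabilistic bounds on the $k$-traveling salesman problem and the traveling repairman problem. arXiv:2211.11063.

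Çavdar, B., J. Geunes, X. Nie, and Y. Wang (2024). Approximate solutions for multi-trip route planning in time-sensitive situations. arXiv:2407.00173.

Erazo, I. and A. Toriello (2024). Optimizing the trade-off between batching and waiting: Subadditive dispatching. Preprint, Optimization Online.

Hochbaum, D. S. and J. G. Shanthikumar (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM 37*, 843–862.

Marshall, A. W., I. Olkin, and B. C. Arnold (2011). *Inequalities: Theory of Majorization and Its Applications* (2nd ed.). Springer.

Mosheiov, G., D. Oron, and Y. Ritov (2005). Minimizing flow-time on a single machine with integer batch sizes. *Operations Research Letters 33*, 497–501.

Santos, C. and M. Magazine (1985). Batching in single operation manufacturing systems. *Operations Research Letters 4*, 99–103.

Shallcross, D. F. (1992). A polynomial algorithm for a one machine batching problem. *Operations Research Letters 11*, 213–218.

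Stroh, A. M., A. L. Erera, and A. Toriello (2022). Tactical design of same-day delivery systems. *Management Science 68*, 3444–3463.

## Appendix A: Proof of Lemma 1

Recursion (1) reads $\eta_k=\psi(\eta_{k-1})$, where $\psi(y)=\frac12+\frac12\sqrt{1-p(y)^{-2}}$. This gives (2) for finite $k$.

The map $\psi$ is strictly increasing from $[1/2,1]$ into $(1/2,1)$. Hence $\eta_k$ decreases strictly to a fixed point $y$. That point satisfies $(1-y)(1+2y)^2=1$, or $3y=4y^3$, so $y=\sqrt3/2$. Monotonicity of $\lambda_k$ follows from that of $p$, and (2) passes to the limit. Also, $\lambda_\infty^2=1+2/\sqrt3>(22/15)^2$.

The left side of (3) is concave in $y$. It equals $\lambda_{k-1}\ge\lambda_k$ at $0$, and by (2) it equals $\lambda_k$ at $\eta_k$. Both inequalities follow. ∎

## Appendix B: Proof of Proposition 1

Put $L(t)=-S(\kappa t)$, so that [P1] minimizes the total loss $\sum n_iL(T_i)$. The function $L$ is strictly increasing, and it is convex in (a) and concave in (b). Its right derivative $L'$ is therefore positive and monotone on $(0,\infty)$.

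Routes $i,i+1,\dots$ of an optimal solution are optimal for $R_i$ individuals, $k-i+1$ routes, and loss $L(T_{i-1}+\cdot)$. We may thus assume that a route violating its bound is route 1. Write
$$R=R_1,\qquad m=R_2,\qquad\theta=\theta_1,\qquad\mu_i=\lambda_{k-i+1}=p(\theta_i).$$
A violation requires $R\ge1$ and $k\ge2$, so $n_1\ge1$ and $\sqrt3/2\le\theta<1$. We will use the elementary bound
$$\max\{1,\lfloor\sqrt3\,r/2\rfloor\}\ge r/2\qquad\text{for integers }r\ge1. \tag{6}$$

### Part (a)

*Step 1: Ordering.* We first extend the swap argument of Çavdar et al. (2024, Proposition 3). Suppose consecutive routes have loads $0<x<y$, and the second ends at time $E$. Swapping them changes the loss by
$$x\,[L(E)-L(E-\sqrt y)]-y\,[L(E)-L(E-\sqrt x)].$$
By convexity, the average slope of $L$ on $[E-\sqrt x,E]$ is at least its positive average slope on $[E-\sqrt y,E]$. Since $y\sqrt x>x\sqrt y$, the change is negative. Optimal loads are therefore nonincreasing.

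*Step 2: The exchange.* Suppose (a) fails, and take route 1 to be the last violating route. Then $n_1+1\le C$ and $n_1+1\le\theta R$, so $R\ge3$ and $m\ge(1-\theta)R+1$.

Every later route satisfies (a) and has $n_i\le n_1<C$. By (6), $n_i\ge R_i/2$ for $i\ge2$. In particular $m\le2n_2\le2n_1$, so
$$(1-\theta)R+1\le m\le 2R/3. \tag{7}$$

For nonempty routes $i\ge2$, put $\sigma_i=R_i-3/4$. Let $j\ge2$ be the first such route with $n_j\ge\theta_j\sigma_j$. It exists because the last nonempty route qualifies. We will increase $n_1$ by one and decrease $n_j$ by one, which is feasible. Define
$$\delta=\sqrt{n_1+1}-\sqrt{n_1},\qquad \varepsilon=\sqrt{n_j}-\sqrt{n_j-1}>\delta,\qquad Q_i=\sum_{l=i}^j\sqrt{n_l}+(R_j-1)\varepsilon .$$

*Step 3: A lower bound on the savings.* We claim that
$$Q_i\ge\mu_i\sqrt{\sigma_i}\qquad(2\le i\le j). \tag{8}$$
Note that $2\varepsilon\sqrt{n_j}=1+\varepsilon^2$ and $\varepsilon^2\ge1/(4n_j)$. If $n_j\le R_j-1$, then $(R_j-1)(1+\varepsilon^2)\ge\sigma_j$, and hence
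$$Q_j\ge\sqrt{n_j}+\frac{\sigma_j}{2\sqrt{n_j}}=\sqrt{\sigma_j}\,p(n_j/\sigma_j)\ge\mu_j\sqrt{\sigma_j}.$$
If $n_j=R_j=r$, concavity of the square root gives
$$Q_j=r^{3/2}-(r-1)^{3/2}=\tfrac32\int_{r-1}^r\!\sqrt t\,dt\ge\tfrac34\big(\sqrt r+\sqrt{r-1}\big)\ge\tfrac32\sqrt{r-\tfrac34}\ge\mu_j\sqrt{\sigma_j}.$$
For $2\le i<j$, we have $n_i/\sigma_i<\theta_i$. Backward induction and (3) yield
$$Q_i\ge\sqrt{n_i}+\mu_{i+1}\sqrt{\sigma_i-n_i}\ge\mu_i\sqrt{\sigma_i}.$$

*Step 4: Savings exceed delays.* We claim that
$$R\delta<Q_2,\qquad (R_i-1)\delta\le Q_{i+1}\quad(2\le i<j). \tag{9}$$
We have $\delta\le1/(2\sqrt{n_1+1/4})$. By (2) and (8), the first inequality follows from
$$(R-m+\tfrac14)(m-\tfrac34)-\theta(1-\theta)R^2>0 .$$
The left side is concave in $m$, so it suffices to check the endpoints of (7). At the lower endpoint it equals $(\theta-\frac34)R-\frac3{16}$. At the upper endpoint it exceeds $\frac7{72}R^2-\frac1{12}R-\frac3{16}$, because $\theta(1-\theta)<1/8$. Both expressions are positive for $R\ge3$.

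For the second inequality, let $y=n_i/\sigma_i\in[1/2,\theta_i]$. Then $y(1-y)\ge\theta_i(1-\theta_i)$. Since $n_i\le n_1$, (2) and (8) give
$$(R_i-1)\delta\le\frac{\sigma_i}{2\sqrt{n_i}}=\frac{\sqrt{\sigma_{i+1}}}{2\sqrt{y(1-y)}}\le\mu_{i+1}\sqrt{\sigma_{i+1}}\le Q_{i+1}.$$

*Step 5: The loss decreases.* Make the exchange, keeping the individuals in order. Let $\tau_h$ be the new arrival time of individual $h$, and let $d_h$ be the new time minus the old one. The changes are as follows.

- The first individual of old route $i$, for $2\le i\le j$, moves to route $i-1$ and has $d_h=\delta-\sqrt{n_i}$.
- The last $R_j-1$ individuals have $d_h=\delta-\varepsilon<0$.
- Everyone else has $d_h=\delta$.

Let $D_h=\sum_{l\ge h}d_l$. For $h\le n_1+1$, (9) gives $D_h\le R\delta-Q_2<0$. Next suppose $h$ comes after the first individual of old route $i$ and no later than the first of old route $i+1$, where $2\le i<j$. Then $D_h\le(R_i-1)\delta-Q_{i+1}\le0$. For all remaining $h$, every term of $D_h$ is negative.

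The values $L'(\tau_h)$ are positive and nondecreasing in $h$. By convexity and summation by parts, the change in loss is at most
$$\sum_hL'(\tau_h)d_h=L'(\tau_1)D_1+\sum_{h\ge2}\big(L'(\tau_h)-L'(\tau_{h-1})\big)D_h<0 .$$
This contradicts optimality.

### Part (b)

*Step 1: The exchange.* Suppose (b) fails. Then $n_1-1\ge\theta R$ and $m+1\le(1-\theta)R$. Since $\theta/(1-\theta)>25/4$,
$$n_1-1>\tfrac{25}4(m+1). \tag{10}$$
Now put $\sigma_i=R_i+3/4$ for $i\ge2$, and let $j\ge2$ be the first index with $n_j\le\theta_j\sigma_j$. Any empty route qualifies, as does route $k$ when $k$ is finite, so $j$ exists. Routes $1,\dots,j-1$ are nonempty.

We will decrease $n_1$ by one and increase $n_j$ by one. This is feasible because $n_j+1\le m+1<n_1\le C$. Define
$$\delta=\sqrt{n_1}-\sqrt{n_1-1},\qquad\varepsilon=\sqrt{n_j+1}-\sqrt{n_j}>\delta .$$
From $\delta\le1/(2\sqrt{n_1-1})$ and (10), we obtain
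$$\delta R_i\le\tfrac15\sqrt{R_i}\qquad(i\ge2). \tag{11}$$

*Step 2: A lower bound on the savings.* The numbers $n_1-1$ and $m+1$ sum to $R$, and $n_1-1\ge\theta R\ge R/2$. Their product is therefore at most $\theta(1-\theta)R^2$. By (10),
$$(n_1-\tfrac12)(m+\tfrac34)=(n_1-1)(m+1)-\tfrac18(2n_1-4m-5)<\theta(1-\theta)R^2 .$$
Since $\delta\ge1/(2\sqrt{n_1-1/2})$, identity (2) gives $R\delta>\mu_2\sqrt{\sigma_2}$.

For $2\le i<j$, we have $\theta_i<n_i/\sigma_i<1$. Thus (3) gives $\mu_i\sqrt{\sigma_i}\ge\sqrt{n_i}+\mu_{i+1}\sqrt{\sigma_{i+1}}$. Consequently,
$$R\delta>\sum_{l=2}^{i-1}\sqrt{n_l}+\mu_i\sqrt{\sigma_i}\qquad(2\le i\le j). \tag{12}$$

*Step 3: The change in loss.* The slopes $s_i=L'(T_i)$ are positive and nonincreasing. Put
$$W=\frac1{s_{j-1}}\sum_{l\ge j}n_ls_l,\qquad\text{so that }0\le W\le R_j.$$
After the exchange, routes before $j$ finish $\delta$ earlier, and routes from $j$ onward finish $\varepsilon-\delta$ later. The last individual of each old route $i<j$ moves to route $i+1$. By concavity, the change in loss is at most $\sum_{i=1}^{j-1}s_ie_i$, where
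$$e_i=\sqrt{n_{i+1}}-n_i\delta\quad(i<j-1),\qquad e_{j-1}=\sqrt{n_j+1}-n_{j-1}\delta+(\varepsilon-\delta)W .$$
By summation by parts, this bound is negative if every partial sum of the $e_i$ is negative. For $2\le i\le j$,
$$e_1+\dots+e_{i-1}=\sum_{l=2}^{i-1}\sqrt{n_l}+B_i-R\delta ,$$
where
$$B_i=\sqrt{n_i}+\delta R_i\quad(i<j),\qquad B_j=\sqrt{n_j+1}+\delta R_j+(\varepsilon-\delta)W .$$
By (12), it remains to show $B_i\le\mu_i\sqrt{\sigma_i}$. For $i<j$ this follows from (11), which gives $B_i\le\frac65\sqrt{R_i}$.

*Step 4: The bound on $B_j$.* Write $n=n_j$, $r=R_j$, and $\sigma=r+3/4$. Recall that $\mu_j>22/15$.

*Case 1: $n=0$.* Then $r=W=0$, and $B_j=1<\frac{22}{15}\sqrt{3/4}$.

*Case 2: $n\ge1$ and $r\le3n-1$.* Here $1/3<n/\sigma\le\theta_j$. We have $2\varepsilon\sqrt n=1-\varepsilon^2$ and $\varepsilon^2\ge1/(4(r+1))$, so $(r+1)\varepsilon\le\sigma/(2\sqrt n)$. Using $W\le r$,
$$B_j\le\sqrt n+(r+1)\varepsilon\le\sqrt\sigma\,p(n/\sigma)\le\sqrt\sigma\max\{p(\tfrac13),p(\theta_j)\}=\mu_j\sqrt\sigma .$$
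The last equality holds because $p(1/3)=5/(2\sqrt3)<22/15$.

*Case 3: $n\ge1$ and $r\ge3n$.* Route $j+1$ is nonempty, and merging it with route $j$ is feasible because $r<C$. Put
$$u=\sqrt n,\quad v=\sqrt{n_{j+1}},\quad w=\sqrt{u^2+v^2},\quad g=u+v-w=\frac{2uv}{u+v+w}.$$
In the original solution, this merger would delay the individuals of route $j$ by $v-g$ and advance everyone after them by $g$. Optimality and concavity imply
$$0\le ns_j(v-g)-g\sum_{l>j}n_ls_l=ns_jv-gs_{j-1}W .$$
Since $n\le r/3$, we have $u+v\le\sqrt n+\sqrt{r-n}\le(\sqrt{1/3}+\sqrt{2/3})\sqrt r<\frac75\sqrt r$. Also $w\le\sqrt r$. Therefore
$$W\le\frac{nv}g=\frac{u(u+v+w)}2\le\frac65\sqrt{nr}.$$
Together with (11), this gives
$$\frac{B_j}{\sqrt\sigma}\le\sqrt{\frac{n+1}{3n+3/4}}+\frac15+\frac65\,\varepsilon\sqrt n .$$
For $n\ge2$, the right side is at most $\frac23+\frac15+\frac35=\frac{22}{15}$. For $n=1$, it equals $\sqrt{8/15}+\frac15+\frac65(\sqrt2-1)<1.43<\frac{22}{15}$.

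In every case the exchange strictly reduces the loss, which contradicts optimality. ∎

## Appendix C: Proof of Proposition 2

For $i\le q$, we have $R_i\ge N-(q-1)C\ge2C$, so Proposition 1(a) forces $n_i=C$. Fewer than $2M\le2C$ individuals remain after these routes. By Proposition 1(a) and (6), each later nonempty route takes at least half of those waiting. There are thus at most $1+\log_2(2M)$ such routes. ∎

## Appendix D: Proof of Proposition 3

By Proposition 2, the first $q$ routes are full, and a limit $k'\ge2+\log_2M$ on the remaining routes is not binding. By Proposition 1, every optimal solution of the remaining problem is a path in the network. The length of a path is its objective value.

Since $N'<2M\le2C$, (6) shows that each arc at least halves the number waiting. Paths therefore have at most $2+\log_2M$ arcs, and all nodes after layer 1 are smaller than $C$. If $k'$ is finite, all nodes in layer $k'$ are at most $C$; for $k'=1$ this follows from $N\le kC$. Since $\eta_1=1$, their arcs lead to 0. Every path thus respects the original route limit, and a shortest path is optimal.

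The nodes of layer 2 differ by at most 1. From layer 2 onward, each successor of $R$ is the floor or ceiling of $(1-\theta)R$, where $1-\theta<1/7$. If the nodes of one layer differ by at most 2, those of the next differ by less than $2+2/7$, and hence by at most 2. Each layer therefore has at most three nodes. The network has $O(1+\log M)$ arcs and requires only $O(1+\log M)$ terms of (1). ∎

## Appendix E: Proof of Proposition 4

First let $C=\infty$. We prove the claim for all real $N>0$ by induction on $k$. The case $k=1$ is immediate. For $k\ge2$, the least cost with first load $yN$ is $N^{3/2}H_k(y)$, where
$$H_k(y)=\sqrt y+\tfrac23\lambda_{k-1}(1-y)^{3/2}.$$
By (2), $H_k'(y)$ has the sign of $\eta_k(1-\eta_k)-y(1-y)$. The only possible minimizers on $[0,1]$ are therefore $0$ and $\eta_k$. Again by (2),
$$H_k(\eta_k)=\sqrt{\eta_k}+\frac{1-\eta_k}{3\sqrt{\eta_k}}=\tfrac23\lambda_k<\tfrac23\lambda_{k-1}=H_k(0).$$
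This proves the value and uniqueness.

Now let $C$ be finite, and let $x^*$ be given by (4). For each positive integer $t$, take an optimal solution $n^{(t)}$ of [P2] with data $(tN,tC,k)$. Proposition 1, applied one route at a time, gives $n^{(t)}/t\to x^*$.

Let $x$ be any feasible point of the relaxation. Round the partial sums of $tx$ down and take successive differences. Each coordinate of the resulting vector $z^{(t)}$ is the floor or ceiling of $tx_i$, and the coordinates sum to $tN$. Hence $z^{(t)}$ is feasible, and $f(n^{(t)})\le f(z^{(t)})$. Dividing by $t^{3/2}$ and letting $t\to\infty$ gives $f(x^*)\le f(x)$. ∎

## Appendix F: Proof of Proposition 5

The inequalities $V\le F\le f(n)$ are immediate. The value $V$ is the cost of policy (4). This also holds for $k=\infty$ by dominated convergence, because after the full routes the number waiting falls by a factor of at least 7 per route.

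Policies (4) and (5) agree while $\theta_iR_i\ge C$. Once this fails, capacity never truncates either policy again. From then on, policy (4) with $R$ waiting and $l$ routes available costs $U_l(R)=\frac23\lambda_lR^{3/2}$.

Consider a step of (5) in this phase with $l\ge2$. Put $x=(1-\eta_l)R$, so that the step leaves $m=\lfloor x\rfloor$ waiting. By telescoping, $f(n)-V$ is the sum over these steps of
$$\Delta=R\sqrt{R-m}+U_{l-1}(m)-U_l(R).$$
A step with $l=1$ contributes nothing.

We have $U_l(R)=R\sqrt{R-x}+U_{l-1}(x)$. Concavity and (2) give $R(\sqrt{R-m}-\sqrt{R-x})\le\lambda_{l-1}\sqrt x\,(x-m)$. With $u=\sqrt x$ and $v=\sqrt m$, it follows that
$$\Delta\le\tfrac13\lambda_{l-1}(u^3-3uv^2+2v^3)\le\tfrac12(u-v)^2(u+2v).$$
If $m\ge1$, then $u^2-v^2<1$ gives $\Delta\le3/(8\sqrt m)$. If $m=0$, then $\Delta\le x^{3/2}/2$ with $x<1$.

Let $r$ be the load of the last nonempty route. Read backward, the positive values of $m$ are at least $r,7r,49r,\dots$. Hence
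$$f(n)-V\le\frac{3}{8(1-7^{-1/2})\sqrt r}+\frac12\min\{1,(r/7)^{3/2}\}.$$
This is less than $0.64$ for $r=1$ and less than $0.93$ for $r\ge2$.

For $C=k=\infty$, the first load of the GR heuristic is $\lceil0.867N\rceil$. Its cost is $O(N^{3/2})$ and is at least $(H_\infty(0.867)-o(1))N^{3/2}$, with $H_\infty$ defined as in Appendix E. On the other hand, $F<H_\infty(\sqrt3/2)N^{3/2}+1$. The claim follows because $H_\infty$ is strictly increasing on $[\sqrt3/2,1]$. ∎

## Appendix G: Proof of Proposition 6

For a set $J$ of individuals, let $\ell(J)$ be the length of a shortest tour through $J$ and the facility. Beardwood et al. (1959) show that the shortest tour through $n$ independent uniform points of the region, divided by $\sqrt n$, converges almost surely to $\kappa$. They also show that this ratio is bounded by a constant depending only on the region. Adding the facility changes the length by a bounded amount. Therefore, for deterministic sets $J$,
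$$\mathbb E\,\big|\ell(J)-\kappa\sqrt{|J|}\big|=o\big(\sqrt{|J|}\big)\qquad\text{as }|J|\to\infty. \tag{13}$$
Put $\Lambda=N^2/\sqrt M$. Since $\sqrt{n_i}\ge n_i/\sqrt M$ in every feasible solution, $F\ge\Lambda/2$. Fix $\varepsilon\in(0,1/4)$.

*Upper bound.* Policy (5) has at most $N/M$ full routes, after which the number waiting decreases geometrically. Thus $\sum R_i\le3N^2/M$. By (13), there is a constant $K_\varepsilon$ such that
$$\mathbb E\,|\mathrm{ALG}-\kappa f(n)|\le\sum_iR_i(\varepsilon\sqrt{n_i}+K_\varepsilon)=\varepsilon f(n)+o(\Lambda).$$
Since $\varepsilon$ is arbitrary, Proposition 5 gives $\mathrm{ALG}/(\kappa F)\to1$ in probability. Also, $\mathrm{OPT}\le\mathrm{ALG}$.

*Lower bound.* Let $h=\lfloor\varepsilon M\rfloor$ and $g=\lfloor\varepsilon h/2\rfloor$, and take $M$ large enough that $g\ge1$. Let $\mathcal J$ be the family of nonempty index intervals $(ig,i'g]\subseteq\{1,\dots,N\}$ of size at most $2M$, where $i,i'$ are integers. This family has $O_\varepsilon(N/M)$ members. By (13),
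$$Z=\sum_{J\in\mathcal J}\big|\ell(J)-\kappa\sqrt{|J|}\big|\qquad\text{satisfies}\qquad N\,\mathbb EZ=o(\Lambda).$$

Scan the routes of an optimal ABRP solution in order, closing a group as soon as its total load reaches $h$. Discard any final incomplete group. Each group $G$ has load $b_G\in[h,h+M)$. It contains an interval $J_G\in\mathcal J$ with
$$|J_G|\ge b_G-2g\ge x_G,\qquad\text{where }x_G=\lfloor(1-\varepsilon)b_G\rfloor\le M.$$

Let $R_G$ be the number waiting when $G$ starts. Each route in $G$ starts with at least $R_G-h$ waiting, and these routes have total length at least $\ell(J_G)$. Since $\sum_G\sqrt{x_G}\le N/\sqrt h$,
$$\mathrm{OPT}\ge\sum_G(R_G-h)\,\ell(J_G)\ge\kappa f(x)-\kappa N\sqrt h-NZ .$$

The loads $x_G$ sum to at least $(1-\varepsilon)(N-h)-N/h\ge(1-3\varepsilon)N$. Complete them to a feasible solution of [P2] by appending at most $2N/M$ routes. In the time units of [P2], each appended individual arrives by $N/\sqrt h+2N/\sqrt M\le3N/\sqrt h$. Thus $F\le f(x)+9\varepsilon N^2/\sqrt h$.

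Since $\varepsilon M/2\le h\le\varepsilon M$, these bounds combine to give
$$\mathrm{OPT}\ge\kappa F-14\kappa\sqrt\varepsilon\,\Lambda-NZ .$$
Divide by $\kappa F$, let $M\to\infty$, and then let $\varepsilon\to0$. ∎
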